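\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage{algorithm,algpseudocode}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\calP}{\mathcal P}
\newcommand{\calM}{\mathcal M}
\newcommand{\bA}{\mathbf A}
\newcommand{\bB}{\mathbf B}
\newcommand{\bK}{\mathbf K}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\renewcommand{\labelenumi}{(\roman{enumi})}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}

\title{Stabilization without mode detection: a nearly logarithmic dwell time for unknown switched linear systems from informative data}
\author{Claude}
\date{Autonomous unpublished manuscript}

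\begin{document}
\maketitle

\begin{abstract}
We consider a discrete-time switched linear system with measured state, $p$ unknown modes, and an unobserved switching signal. Each mode is described only by exact or slightly noisy data that are informative for stabilization, and such data may reveal nothing about the input matrix. Assuming known bounds on matrix norms and closed-loop decay, we construct a randomized controller that achieves an input-to-state estimate with high probability whenever the average dwell time exceeds $C\log p\,\log\log p$. Its overshoot and disturbance gain are $p^{O(\log\log p)}$. These bounds do not depend on the state or input dimension, and the modes need not be controllable or distinguishable. The controller does not detect the active mode, a task that we show can take order $\sqrt p$ steps even in approximate form. If the plant may choose new admissible matrices at each switch, deterministic controllers can require a dwell time of order $p$. In the same setting, with any positive noise tolerance, randomized controllers can require order $\log p$.
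\end{abstract}

\section{Introduction}

Many plants alternate among several linear behaviors, called modes. If the modes and the switching signal are known, it is enough to stabilize each mode separately, provided that the average dwell time between switches is large~\cite{DL,HM}. If the active mode is hidden, a supervisor can search a finite list for a suitable controller, and this tolerates sufficiently rare switches~\cite{VL,BHMT}. The length of the search matters, since the state may grow exponentially while it lasts. For $p$ black-box controllers, the transient bound of~\cite{Li} is exponential in the number of destabilizing ones, and that work asks whether structure can reduce it. When each controller comes with a full model, \cite{SJ1} finds the matching one from outputs in $O(p\log^2p)$ steps, and \cite{SJ2} gains up to a factor of $p$ by evaluating several models at once. Regret bounds logarithmic in $p$ are known for full candidate models under an excitation assumption~\cite{MHJ}, and for a known plant whose candidate controllers are all stabilizing~\cite{NII}.

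Data-driven control dispenses with full models~\cite{DPT}. In particular, data can determine a stabilizing gain without determining the system~\cite{vW}. For switched systems, \cite{RDPT} learns a gain online from a window of measurements whose length grows with the dimension. Eising, Liu, Mart\'inez, and Cort\'es~\cite{ELMC1} instead collect informative data for each mode in advance, and alternate online between detecting the mode and applying its gain. Their method is extended to noisy data in~\cite{ELMC2}. The analysis in~\cite{ELMC1} assumes controllable modes, pairwise incompatible data, and no switching during detection. With $n$ states and $m$ inputs, it bounds the detection time by $n+m$, which is also the time needed to identify the system without any prior data. This leaves open how much informative data are worth when the mode is hidden.

We show that such data reduce the required average dwell time to $O(\log p\log\log p)$, independently of $n$ and $m$ (Theorem~\ref{thm:main}). The overshoot and the gain from bounded disturbances are $p^{O(\log\log p)}$. None of the three assumptions above is needed, and the data need not be labeled by mode (Corollary~\ref{cor:unlabeled}). In exchange, we assume known bounds on matrix norms and decay, the noise in the prior data must be small, and the controller is randomized, so the guarantee holds with high probability.

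This cannot be achieved in general by faster mode detection: naming a mode that even approximately explains the plant can take order $\sqrt p$ steps (Proposition~\ref{prop:detect}). Our controller instead averages the input sequences that the modes propose. When the average fails to contract the state, it corrects the weights by random probing, and it postpones the expensive, high-dimensional probes so that many failures share their cost. For plants that may pick new admissible matrices at each switch, we also prove that deterministic controllers need dwell time of order $p$, and that for any positive noise tolerance our bound is optimal up to the factor $\log\log p$ (Propositions~\ref{prop:det} and~\ref{prop:rand}).

Several ingredients are known: mixing of controllers~\cite{KI}, exponential weights~\cite{FS}, gradient estimation from one random perturbation~\cite{FKM}, and geometrically growing probes that dominate the past of an unstable system~\cite{CH}. Our contribution is to make them applicable to informative data, to design the probing schedule, and to prove the resulting bounds.

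Section~\ref{sec:problem} states the problem and Section~\ref{sec:design} constructs the controller. We prove stability in Section~\ref{sec:stability} and the lower bounds in Section~\ref{sec:limits}. Section~\ref{sec:conclusions} lists what remains open.

\section{Problem formulation}\label{sec:problem}

We study\footnote{We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced norm, $\|\cdot\|_F$ for the Frobenius norm, and $e_i$ for the standard basis vectors. The Gaussian law with mean $a$ and covariance $S$ is $\mathcal N(a,S)$. All projectors are orthogonal.} the system
\begin{equation}\label{eq:sys}
x(t+1)=A(t)x(t)+B(t)u(t)+w(t),
\end{equation}
with measured state $x\in\R^n$, input $u\in\R^m$, and disturbance $w$. A \emph{switch} occurs at time $t$ if $(A(t),B(t))\ne(A(t-1),B(t-1))$. The main example is $(A(t),B(t))=(A_{\sigma(t)},B_{\sigma(t)})$, where the matrices and the signal $\sigma(t)\in\calP:=\{1,\dots,p\}$ are unknown.

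The prior data of a mode are matrices $X_-,U_-,X_+$ whose columns are the state, input, and next state of recorded transitions. Without noise, the systems that explain them form the set
\[
\Sigma:=\{(A,B):X_+=AX_-+BU_-\}.
\]
Fix known constants $M\ge2$ and $\lambda\in(0,1)$. The following is the notion used in~\cite{ELMC1}, with the size of the certificate made explicit.

\begin{definition}[Informative data]\label{def:inf}
The data are \emph{informative} if $\Sigma\neq\emptyset$ and there are $K$ and $P$ with $\|K\|\le M$ and $I\preceq P\preceq M^2I$ such that
\begin{equation}\label{eq:lyap}
(A+BK)^\top P(A+BK)\preceq\lambda P\quad\forall(A,B)\in\Sigma .
\end{equation}
\end{definition}

Such data determine the closed loop, as observed in~\cite{vW}.

\begin{lemma}[The closed loop is known]\label{lem:closed}
For informative data, $F:=A+BK$ is the same for all $(A,B)\in\Sigma$, and $\|F^t\|\le M\lambda^{t/2}$ for all $t\ge0$.
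\end{lemma}
\begin{proof}
The set $\{A+BK:(A,B)\in\Sigma\}$ is affine, and it is bounded by~\eqref{eq:lyap}. Hence it is a point. Iterating~\eqref{eq:lyap} gives the bound.
\end{proof}

The pair $(K,F)$ is all that we retain from the data.

\begin{definition}[Library]
A \emph{library} of size $p$ is a list $(K_i,F_i)_{i\in\calP}$ with $\|K_i\|\le M$ and $\|F_i^t\|\le M\lambda^{t/2}$ for all $t\ge0$. For a tolerance $\varepsilon\ge0$, let $\calM_i(\varepsilon)$ be the set of pairs $(A,B)$ with
\[
\|[A\ \ B]\|\le M,\qquad\|A+BK_i-F_i\|\le\varepsilon .
\]
\end{definition}

Exact informative data give a library with $\varepsilon=0$. For noisy data $X_+=AX_-+BU_-+W_-$, take a right inverse $G$ of $X_-$ and set $K=U_-G$, $F=X_+G$. Then $A+BK-F=-W_-G$. If $(K,F)$ obeys the library bounds, it therefore describes the mode with tolerance $\|W_-G\|$.

A library is not a list of approximate models. The set $\calM_i(0)$ contains $(F_i-BK_i,B)$ for \emph{every} $B$ allowed by the norm bound, and different sets $\calM_i(0)$ may overlap.

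\begin{assumption}[Plant, switching, and disturbance]\label{ass:plant}
There are constants $\varepsilon,\bar w,N_0\ge0$ and $\tau>0$ such that:
\begin{enumerate}
\item $(A(t),B(t))\in\bigcup_{i\in\calP}\calM_i(\varepsilon)$ and $|w(t)|\le\bar w$ for all $t$;
\item every interval $[t_a,t_b)$ contains at most $N_0+(t_b-t_a)/\tau$ switches.
\end{enumerate}
\end{assumption}

The plant may use different matrices on different visits to a mode. The matrices and the disturbance may also react to the past of the closed loop. We only require that each random draw of the controller be independent of everything that preceded it.

\begin{problem}[Stabilization with a short dwell time]
Given a library, design a causal controller such that, under Assumption~\ref{ass:plant} with $\tau$ as small as possible, the estimate
\[
|x(t)|\le c\,(\zeta^t|x(0)|+\bar w)
\]
holds at each time with high probability, for some $\zeta<1$ and with $c$ as small as possible.
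\end{problem}

\section{Switched controller design}\label{sec:design}

The design has an initialization step, a stabilization phase, and a probing phase. Let $p\ge3$, let $H$ be the least positive integer with $M\lambda^{H/2}\le1/16$, and set
\begin{equation}\label{eq:const}
\begin{aligned}
L&:=HM^{H+1},&\varepsilon_*&:=1/(16HM^H),\\
\gamma&:=1/(8L^2),&\eta&:=\gamma/100 .
\end{aligned}
\end{equation}
Let $T=2^J$ be the least power of two with $T\ge\eta^{-2}\ln p$.

\subsection{Initialization step}

We divide time into \emph{blocks} of $H$ steps. For a block, $z$ is its initial state, $z^+$ its final state, and $v\in\R^{mH}$ its stacked input. Since $F_i$ is known, we can compute in advance the inputs that $K_i$ would generate if mode $i$ were active. They are $\bK_iz$, where
\[
\bK_i:=\operatorname{col}(K_i,\ K_iF_i,\ \dots,\ K_iF_i^{H-1}).
\]

\begin{lemma}[Block dynamics]\label{lem:block}
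Let Assumption~\ref{ass:plant} hold. Then $\|\bK_i\|\le L$, and all states of a block, including $z^+$, have norm at most $L(|z|+|v|+\bar w)$. If the plant equals $(A,B)\in\calM_i(\varepsilon_*)$ throughout the block, then
\[
z^+=\bA z+\bB v+\omega,\qquad\|\bA+\bB\bK_i\|\le1/8,
\]
where $\bA:=A^H$ and $\bB:=[A^{H-1}B\ \cdots\ B]$ have norm at most $L$, and $|\omega|\le L\bar w$.
\end{lemma}
\begin{proof}
The bounds involving $L$ follow by iterating~\eqref{eq:sys} and from $\|K_iF_i^t\|\le M^2$. By telescoping,
\[
\bA+\bB\bK_i=F_i^H+\sum_{t=0}^{H-1}A^{H-1-t}(A+BK_i-F_i)F_i^t .
\]
The norm of this matrix is at most $1/16+\varepsilon_*HM^H=1/8$.
\end{proof}

Thus the correct proposal $\bK_iz$ contracts the same norm for every mode, and $z^+$ is affine in the proposal. This is what makes averaging useful.

\subsection{Stabilization phase}

The controller runs in \emph{epochs} of $T$ \emph{rounds}. It keeps weights $q_i>0$, reset to $1/p$ at the start of each epoch. Let $\pi^r$ be the weights at the start of round $r$, normalized to sum to one. The round begins by applying
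\begin{equation}\label{eq:mix}
v=\bK^rz,\qquad\bK^r:=\sum_{i\in\calP}\pi_i^r\bK_i,
\end{equation}
in successive blocks, until a block has $|z^+|>|z|/2$. This may never happen, in which case the round never ends. For the block that fires this trigger, we store
\begin{equation}\label{eq:store}
y_r:=\frac{z^+}{|z^+|},\qquad d_{r,i}:=\frac{(\bK^r-\bK_i)z}{2L|z|},
\end{equation}
with $d_{r,i}:=0$ if $z=0$. Note that $|d_{r,i}|\le1$ and $\sum_i\pi_i^rd_{r,i}=0$.

\subsection{Probing phase}

The number $y_r^\top\bB d_{r,i}$ measures how much better proposal $i$ would have done in the direction $y_r$. A Gaussian input on the span of the $d_{r,i}$ estimates all these numbers at once, but it can multiply the state by about $\sqrt p$. Doing this in every round would lead to a dwell time of order $\log^2p$. We therefore split the span into levels. Directions that matter to many modes are probed at once, and the others later.

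For $0\le j\le J$, a \emph{window of level $j$} is a set of rounds $\{l2^j+1,\dots,(l+1)2^j\}\subseteq\{1,\dots,T\}$. Let $r(j)$ be the first round of the level-$j$ window containing $r$. For $1\le j\le J$, set
\[
S_{r,j}:=\sum_{i\in\calP}\pi_i^{r(j)}d_{r,i}d_{r,i}^\top,\qquad\theta_j:=\eta^29^{-2^j}.
\]
Let $\mathcal E_{r,j}$ be the span of the eigenvectors of $S_{r,j}$ with eigenvalue larger than $\theta_j$. Define nested subspaces by $\mathcal V_{r,0}:=\{0\}$,
\[
\mathcal V_{r,j}:=\mathcal E_{r,1}+\dots+\mathcal E_{r,j},\quad
\mathcal V_{r,J+1}:=\operatorname{span}\{d_{r,i}\}_{i\in\calP}.
\]
For $0\le j\le J$, let $\Pi_{r,j}$ be the projector onto $\mathcal V_{r,j+1}\cap\mathcal V_{r,j}^\perp$.

\begin{lemma}[Properties of the levels]\label{lem:levels}
The projectors $\Pi_{r,0},\dots,\Pi_{r,J}$ have orthogonal ranges, and $\sum_j\Pi_{r,j}d_{r,i}=d_{r,i}$. Moreover, $\rank\Pi_{r,j}\le\eta^{-2}81^{2^j}$. For $j\ge1$ and $|b|\le1$,
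\begin{equation}\label{eq:small}
\sum_{i\in\calP}\pi_i^{r(j)}(b^\top\Pi_{r,j}d_{r,i})^2\le\theta_j .
\end{equation}
\end{lemma}
\begin{proof}
The first statement holds by construction. For $j<J$, the rank is at most $\dim\mathcal E_{r,j+1}\le1/\theta_{j+1}$, because $\tr S_{r,j+1}\le1$. For $j=J$, it is at most $p\le81^T$. Finally, $\Pi_{r,j}b$ is orthogonal to $\mathcal E_{r,j}$, which gives~\eqref{eq:small}.
\end{proof}

Every window ends with a \emph{burst}. Consider a window of level $j$ and renumber its rounds as $r=1,\dots,k$, where $k=2^j$. Let $z$ be the state at the start of the burst, and let $\nu:=\sum_r\rank\Pi_{r,j}$. Draw independent vectors $g_r\sim\mathcal N(0,\Pi_{r,j})$ and write $g:=(g_1,\dots,g_k)$. The burst lasts $k$ blocks, and its $r$th input is
\begin{equation}\label{eq:probe}
v=\rho_rg_r,\qquad\rho_r:=(2L)^r\,\frac{\sqrt\nu\,|z|}{\eta\,|g|}.
\end{equation}
With $z^{(r)}$ the state after the $r$th block, compute
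\[
\hat s_i:=\sum_{r=1}^k\frac{y_r^\top z^{(r)}}{L\rho_r}\,g_r^\top d_{r,i},\qquad
V_i:=\sum_{r=1}^k|\Pi_{r,j}d_{r,i}|^2,
\]
and update the weights by
\begin{equation}\label{eq:update}
q_i\gets q_if_i,\qquad f_i:=\exp(\eta\hat s_i-50\eta^2V_i).
\end{equation}
If $\nu=0$ or $z=0$, the burst applies zero input for $k$ blocks and $f_i:=1$. Algorithm~\ref{alg} collects these steps.

\begin{algorithm}[htb]
\caption{Randomized data-driven controller}\label{alg}
\begin{algorithmic}[1]
\Require $(K_i,F_i)_{i\in\calP}$, $M$, $\lambda$
\Loop\Comment{One epoch}
\State $q_i\gets1/p$ for all $i\in\calP$
\For{$r=1,\dots,T$}\Comment{One round}
\State $\pi^r\gets q/\sum_iq_i$
\State Apply~\eqref{eq:mix} until $|z^+|>|z|/2$
\State Store~\eqref{eq:store} and $\Pi_{r,0},\dots,\Pi_{r,J}$
\For{$j=0,1,\dots$ such that $2^j$ divides $r$}
\State Run the burst of $\{r-2^j+1,\dots,r\}$
\State Update the weights by~\eqref{eq:update}
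\EndFor
\EndFor
\EndLoop
\end{algorithmic}
\end{algorithm}

The controller does not use $\tau$, $N_0$, or $\bar w$. For fixed $M$ and $\lambda$, each block requires only linear algebra of size polynomial in $n$, $m$, and $p$.

\section{Stability analysis of the closed-loop system}\label{sec:stability}

Our main result is the following.

\begin{theorem}[Stability with a nearly logarithmic dwell time]\label{thm:main}
There is a constant $C$, depending only on $M$ and $\lambda$, with the following property. Take any $n$ and $m$ and any library of size $p\ge3$. Let Assumption~\ref{ass:plant} hold with $\varepsilon\le\varepsilon_*$ and
\[
\tau\ge C\ln p\,\ln\ln p .
\]
Then, for each $x(0)$, each $t\ge0$, and each $\delta\in(0,1)$, system~\eqref{eq:sys} under Algorithm~\ref{alg} satisfies
\begin{equation}\label{eq:main}
|x(t)|\le\Big(\frac{p^{N_0+1}}{\delta}\Big)^{C\ln\ln p}\big(\zeta^t|x(0)|+\bar w\big)
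\end{equation}
with probability at least $1-\delta$, where $\zeta:=2^{-1/(2H)}$. On the same event, $|u(t)|$ obeys the same bound. If $\bar w=0$, then with probability at least $1-\delta$ these bounds hold for all $t$ simultaneously.
\end{theorem}

The proof shows that an epoch causes limited growth, and that it is unlikely to finish unless a switch occurs or the state reaches the level of the disturbance. The hypotheses of the theorem are in force until its proof is complete.

A \emph{move} is either one block of a stabilization phase or one whole burst. An epoch is \emph{regular} up to a given time if the plant has been constant since the epoch began and each of its moves so far started from a state with $|z|>8L\bar w$. In a regular epoch, $\bA$ and $\bB$ are fixed, and every block of a move that starts at $z$ has $|\omega|\le|z|/8$. Let $b_r:=\bB^\top y_r/L$, so that $|b_r|\le1$. The burst of a level-$j$ window estimates
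\[
s_i:=\sum_rb_r^\top\Pi_{r,j}d_{r,i},
\]
where $r$ ranges over the window. Both $s_i$ and $V_i$ are determined before the burst starts.

In the next two lemmas, $\E$ is the expectation given the history before the burst or window in question. A random variable attached to a burst or window is replaced by zero unless that burst or window is completed with the epoch still regular.

\begin{lemma}[Accuracy of a burst]\label{lem:burst}
For every burst, $i\in\calP$, and $|a|\le2\eta$,
\[
\E\,e^{a\hat s_i}\le\exp(as_i+25a^2V_i+\eta^2).
\]
Consequently,
\begin{equation}\label{eq:moments}
\begin{gathered}
\E f_i\le e^{\eta s_i+\eta^2},\qquad\E f_i^2\le e^{2\eta s_i+\eta^2},\\
\E f_i^{-1}\le e^{-\eta s_i+75\eta^2V_i+\eta^2}.
\end{gathered}
\end{equation}
\end{lemma}
\begin{proof}
If $\nu=0$, then $\hat s_i=s_i=V_i=0$. Otherwise, view $g$ as a standard Gaussian vector in the $\nu$-dimensional product of the ranges of the $\Pi_{r,j}$. While the epoch is regular,
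\[
z^{(r)}=\bA^rz+\sum_{l=1}^r\bA^{r-l}(\rho_l\bB g_l+\omega_l).
\]
Hence $y_r^\top z^{(r)}/(L\rho_r)=(\Phi g)_r+\xi_r$, where
\[
(\Phi g)_r:=\frac1L\sum_{l=1}^r(2L)^{l-r}y_r^\top\bA^{r-l}\bB g_l
\]
and $\xi_r$ collects the terms in $z$ and $\omega_l$. The linear map $\Phi$ is determined before $g$ is drawn. Since $|(\Phi g)_r|\le\sum_{l\le r}2^{l-r}|g_l|$, we have $\|\Phi\|\le2$. Also,
\[
|\xi_r|\le\frac{2L^r|z|}{L\rho_r}\le2^{-r}\frac{\eta|g|}{\sqrt\nu},
\quad\text{so}\quad|\xi|^2\le\frac{\eta^2|g|^2}{\nu}.
\]
Define $(\Psi g)_r:=g_r^\top d_{r,i}$. Then $\|\Psi\|\le1$, $\|\Psi\|_F^2=V_i$, and $\tr(\Phi^\top\Psi)=s_i$. As $\hat s_i=(\Phi g+\xi)^\top\Psi g$, Young's inequality gives $a\hat s_i\le g^\top Qg$, where
\[
Q:=\frac a2(\Phi^\top\Psi+\Psi^\top\Phi)+\frac{a^2}2\Psi^\top\Psi+\frac{\eta^2}{2\nu}I .
\]
We have $\|Q\|\le1/4$, and $-\frac12\ln(1-2x)\le x+2x^2$ for $|x|\le1/4$. Therefore
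\[
\E\,e^{a\hat s_i}\le\det(I-2Q)^{-1/2}\le\exp(\tr Q+2\|Q\|_F^2).
\]
Here $\tr Q=as_i+a^2V_i/2+\eta^2/2$. Moreover, $\|Q\|_F\le2.1|a|\sqrt{V_i}+\eta^2/2$, so $2\|Q\|_F^2\le18a^2V_i+\eta^4$. This proves the first claim. Taking $a=\eta,2\eta,-\eta$ gives~\eqref{eq:moments}.
\end{proof}

The next lemma is the key step. It shows that postponing the higher levels costs almost nothing.

\begin{lemma}[Regular epochs rarely finish]\label{lem:epoch}
Given the history before an epoch, the probability that it is completed and regular is at most $p^{-9}$.
\end{lemma}
\begin{proof}
\emph{Step 1: the total weight grows slowly.} For a window, let $Z$ be the factor by which $\sum_iq_i$ changes between the start of the window and the end of its own burst. We prove by induction on the level $j$ that
\begin{equation}\label{eq:induct}
\E Z\le\Gamma_j:=\exp\big(2\eta^2(2^{j+1}-1)\big).
\end{equation}
Let $\pi$ be the normalized weights at the start of the window. For $j=0$, we have $|s_i|\le1$ and $\sum_i\pi_is_i=0$. Thus $\sum_i\pi_ie^{\eta s_i}\le1+\eta^2$, and~\eqref{eq:moments} gives~\eqref{eq:induct}.

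Let $j\ge1$ and $k=2^j$. The window consists of two consecutive windows of level $j-1$, followed by its own burst. Let $R_i$ be the product of the factors $f_i$ over the two halves. The induction hypothesis, used twice, gives $\E\sum_i\pi_iR_i\le\Gamma_{j-1}^2$.

The halves contain fewer than $2k$ bursts, and the numbers $s_i$ of these bursts add up to
\[
\sum_rb_r^\top\Big(\sum_{l<j}\Pi_{r,l}\Big)d_{r,i}\le k .
\]
By~\eqref{eq:moments} and successive conditioning, the product of $f_i^2e^{-2\eta s_i-\eta^2}$ over these bursts has expectation at most one. Hence $\E R_i^2\le e^{2\eta k+2\eta^2k}\le e^{4\eta k}$.

Now let $s_i$ refer to the window's own burst. Then $|s_i|\le k$, and $\sum_i\pi_is_i^2\le k^2\theta_j$ by~\eqref{eq:small}. Using~\eqref{eq:moments}, the bound $e^{\eta s_i}\le1+\eta|s_i|e^{\eta k}$, and the Cauchy--Schwarz inequality, we obtain
\begin{align*}
\E Z&\le e^{\eta^2}\,\E\sum_i\pi_iR_ie^{\eta s_i}\\
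&\le e^{\eta^2}\big(\Gamma_{j-1}^2+\eta e^{\eta k}\cdot e^{2\eta k}\cdot k\sqrt{\theta_j}\big).
\end{align*}
Since $\sqrt{\theta_j}=\eta3^{-k}$ and $ke^{3\eta k}\le3^k$, the last term in parentheses is at most $\eta^2$. Thus $\E Z\le e^{2\eta^2}\Gamma_{j-1}^2=\Gamma_j$.

\emph{Step 2: the correct weight grows faster.} Choose $i$ such that the plant lies in $\calM_i(\varepsilon_*)$ at the first step of the epoch. In the trigger block of round $r$ of a regular epoch, Lemma~\ref{lem:block} gives
\[
y_r^\top\bB(\bK^r-\bK_i)z=|z^+|-y_r^\top\big((\bA+\bB\bK_i)z+\omega\big)\ge\frac{|z|}4 .
\]
That is, $b_r^\top d_{r,i}\ge\gamma$. A completed epoch has fewer than $2T$ bursts. By Lemma~\ref{lem:levels}, their numbers $s_i$ add up to at least $\gamma T$, and their numbers $V_i$ to at most $T$. Let $R$ be the product of all their factors $f_i$. Successive conditioning in~\eqref{eq:moments} yields
\[
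\E R^{-1}\le e^{-\eta\gamma T+77\eta^2T}=e^{-23\eta^2T}.
\]

\emph{Step 3: comparison.} The whole epoch is the window of level $J$. At its end, $q_i=R/p$ cannot exceed the total weight $Z$, so $1\le(pZ/R)^{1/2}$. By the Cauchy--Schwarz inequality, the probability in the statement is at most
\[
(p\,\E Z\;\E R^{-1})^{1/2}\le\big(p\,e^{-19\eta^2T}\big)^{1/2}\le p^{-9}.\qedhere
\]
\end{proof}

The growth of the state is bounded surely, whether or not the epoch is regular.

\begin{lemma}[Growth during a move]\label{lem:growth}
Let $D:=144L^2/\eta^2$. In a move of $k$ blocks that starts at $z$, all inputs and states, including the final one, have norm at most $D^k\bar z$, where $\bar z:=\max\{|z|,8L\bar w\}$.
\end{lemma}
\begin{proof}
For a stabilization block this follows from Lemma~\ref{lem:block}. In a burst, Lemma~\ref{lem:levels} gives $\sqrt\nu/\eta\le\Theta:=18^k/\eta^2$, so the $r$th input has norm at most $(2L)^r\Theta\bar z$. By Lemma~\ref{lem:block} and induction, the states of the $r$th block have norm at most $4L(2L)^r\Theta\bar z\le D^k\bar z$.
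\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Call a stabilization block \emph{contracting} if it does not fire the trigger. An epoch has at most $\Lambda:=(J+2)T$ other blocks: $T$ trigger blocks, and $T$ burst blocks for each level. Set
\[
\tau_*:=4H\Lambda\log_2(2D),\qquad\alpha:=\Lambda\log_p(2D).
\]
Then $\tau_*=O(\ln p\ln\ln p)$ and $\alpha=O(\ln\ln p)$, with constants depending only on $M$ and $\lambda$. We choose $C$ so that $\tau\ge\tau_*$.

Fix $t$, which lies in block $\ell:=\lfloor t/H\rfloor$. Among the moves that start no later than block $\ell$, take the last one that starts with $|z|\le8L\bar w$. Let $\ell_0$ be its first block and set $\bar z_0:=8L\bar w$. If there is no such move, set $\ell_0:=0$ and $\bar z_0:=|x(0)|$. Put $h:=\ell-\ell_0$, and let $\mu$ be the number of epochs that meet the blocks $\ell_0,\dots,\ell$.

At least $h-\mu\Lambda$ of the blocks $\ell_0,\dots,\ell-1$ are contracting. Applying Lemma~\ref{lem:growth} to the remaining moves and to the current one gives
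\begin{equation}\label{eq:path}
\max\{|x(t)|,|u(t)|\}\le D\,(2D)^{\mu\Lambda}\,2^{-h}\bar z_0 .
\end{equation}
It remains to bound $\mu$. Except possibly for the first and the last, these epochs are completed and all their moves start with $|z|>8L\bar w$. Each such epoch is regular or contains a switch. Hence at most $N_0+hH/\tau_*$ of them are not regular.

For each integer $h'\ge0$, define
\[
\mu_{h'}:=\big\lceil2N_0+2h'H/\tau_*+\log_p(\tau_*/\delta)\big\rceil .
\]
For $h'\le\ell$, let $\mathcal B_{h'}$ be the event that at least $\mu_{h'}/2$ of the first $\mu_{h'}$ epochs that begin after block $\ell-h'$ are completed and regular. By Lemma~\ref{lem:epoch} and a union bound over subsets of these epochs,
\[
\Pr(\mathcal B_{h'})\le2^{\mu_{h'}}p^{-9\mu_{h'}/2}\le p^{-\mu_{h'}}.
\]
Furthermore,
\begin{equation}\label{eq:sum}
\sum_{h'\ge0}p^{-\mu_{h'}}\le\frac\delta{\tau_*}\sum_{h'\ge0}e^{-2h'/\tau_*}\le\delta .
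\end{equation}
If $\mu-2\ge\mu_h$, then $\mathcal B_h$ occurs. So $\mu\le\mu_h+1$ with probability at least $1-\delta$. By the choice of $\tau_*$, the right-hand side of~\eqref{eq:path} is then at most
\[
D\,\big(p^{2N_0+2}\tau_*/\delta\big)^\alpha\,2^{-h/2}\bar z_0 .
\]
Either $\bar z_0=8L\bar w$, or $\bar z_0=|x(0)|$ and $h\ge t/H-1$. Enlarging $C$ gives~\eqref{eq:main}.

If $\bar w=0$, the state and input stay at zero once a move starts at zero. So only the case $\ell_0=0$ needs a bound. The exceptional events then concern the epochs that begin after block $0$, with one event for each $\ell=h'$. By~\eqref{eq:sum}, their union has probability at most $\delta$.
\end{proof}

Because the dependence on $p$ is so weak, one can afford a library with many spurious entries. This addresses the question, raised in~\cite[Remark~III.3]{ELMC2}, of prior data that are not assigned to modes.

\begin{corollary}[Unlabeled data]\label{cor:unlabeled}
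Suppose that only one record of $T_0\ge2$ transitions is available, with unknown switching times and an unknown number of modes. Call $(A,B)$ \emph{recorded} if $\|[A\ B]\|\le M$ and $(A,B)$ exactly explains some run of consecutive transitions that is informative. Then there is a controller, computed from the record, for which Theorem~\ref{thm:main} holds with $p=T_0^2$ for all plants that switch among recorded pairs.
\end{corollary}
\begin{proof}
There are at most $T_0^2$ runs. Apply Lemma~\ref{lem:closed} to each informative one, and repeat entries to obtain a library of size $T_0^2$.
\end{proof}

\section{Fundamental limits}\label{sec:limits}

In this section, $M=7$ and $\lambda=1/4$. We first show that mode detection can be exponentially slower than the dwell time of Theorem~\ref{thm:main}. In the example, the plant is far from every wrong mode, and every wrong gain violates the Lyapunov inequality~\eqref{eq:lyap} that the controller of~\cite{ELMC1} monitors.

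\begin{proposition}[Mode detection can be slow]\label{prop:detect}
For all large $p$, there are exact informative data for $p$ modes, with $n=p-1$ and $m=p$, and a family of controllable plants of norm at most $M$, such that:
\begin{enumerate}
\item each plant explains the data of one mode $i$, and $\|A+BK_j-F_j\|\ge3/2$ for all $j\ne i$;
\item every adaptive, randomized experiment of at most $\sqrt p/100$ steps names the wrong mode with probability more than $1/2$ for some plant in the family, even without switching or disturbances.
\end{enumerate}
\end{proposition}
\begin{proof}
Mode $i$ has data $X_-=I$, $U_-=K_i:=e_ie_1^\top$, $X_+=0$. These are informative with $P=I$ and $F_i=0$. Let $G\in\R^{n\times p}$ have independent $\mathcal N(0,1/p)$ entries, and take
\[
A=0,\qquad B=2G(I-e_ie_i^\top).
\]
We use the standard bounds $\E\|G\|\le2$ and $\operatorname{Var}\|G\|\le1/p$, and the concentration of the column norms~\cite{RV}. With probability tending to one, $\|G\|\le3$, all columns of $G$ have norm at least $3/4$, and every such $B$ has full row rank. The family consists of the plants obtained from these $G$, and it satisfies~(i).

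For (ii), keep $G$ Gaussian and fix the random choices of the experiment. By linearity, we may assume that its $k$ inputs $u_t$ are orthonormal and that it observes $o_t=Bu_t/2$. Let $\Pr_i$ be the law of the observations under mode $i$, and $\Pr_0$ their law when $B=2G$. Put $a_t:=e_i^\top u_t$ and $\ell_t:=\sum_{l\le t}a_l^2$. Given the past, $o_t\sim\mathcal N(0,I/p)$ under $\Pr_0$. Under $\Pr_i$, Gaussian conditioning gives
\[
o_t\sim\mathcal N\Big(\frac{-a_t}{1-\ell_{t-1}}\sum_{l<t}a_lo_l,\ \ \frac{1-\ell_t}{1-\ell_{t-1}}\,\frac Ip\Big).
\]
Stop the experiment just before the first input with $\ell_t>\theta:=1/(20\sqrt p)$. Until then, under $\Pr_0$, the displayed mean has squared norm at most $4\|G\|^2\theta a_t^2$. Moreover, $\chi:=a_t^2/(1-\ell_t)$ satisfies $\chi-\ln(1+\chi)\le2\theta a_t^2$. The relative entropy of $\mathcal N(0,I/p)$ with respect to the displayed law is therefore at most $p\theta a_t^2(4\|G\|^2+1)$.

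By the chain rule and $\E\|G\|^2\le5$, the stopped observations have relative entropy at most $21p\theta^2$. By Pinsker's inequality, their two laws are within $1/6$ in total variation. Thus
\[
{\Pr}_i(\text{answer }i)\le{\Pr}_0(\ell_k>\theta)+{\Pr}_0(\text{answer }i)+1/6 .
\]
The values of $\ell_k$ for the $p$ modes add up to $k$. So the success probability, averaged over $i$, is at most $k/(p\theta)+1/p+1/6$, which is below $2/5$ for large $p$. It remains below $1/2$ after averaging over the random choices and restricting $G$ to the family.
\end{proof}

The data can also be made pairwise incompatible, as assumed in~\cite{ELMC1}. Append a separately actuated delay line of length $p$, initially at rest, and record its transitions. Give its links gain $1/4$, except for the last, which has gain $i/(4p)$. This reveals nothing during the experiment.

The next result shows that Theorem~\ref{thm:main} needs randomization. Its projection argument is familiar from compressed sensing~\cite{CDD}.

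\begin{proposition}[Deterministic controllers]\label{prop:det}
Let $p\ge3$ and $\tau=\lfloor(p-1)/2\rfloor$. There are exact informative data with $n=1$ and $m=p$ for which the following holds. For every deterministic controller, some plant satisfying Assumption~\ref{ass:plant} with $\varepsilon=\bar w=0$ and $N_0=1$ has the trajectory $x(t)=2^t$. Without any switching, this can be forced for $t\le\tau$.
\end{proposition}
\begin{proof}
The data of mode $i$ are the single transition $(x,u,x^+)=(1,e_i,0)$, so $K_i=e_i$ and $F_i=0$. Feed $x(t)=2^t$ to the controller and record its inputs. For an interval $[l\tau,(l+1)\tau)$, let $\Pi$ be the projector onto the span of the inputs in it. Since $\sum_i|\Pi e_i|^2\le\tau$, some $i$ other than the previous mode has $|\Pi e_i|^2\le1/2$. On this interval, take
\[
A=2,\qquad B^\top=-2(I-\Pi)e_i/|(I-\Pi)e_i|^2 .
\]
Then $A+BK_i=0$ and $\|[A\ B]\|^2\le12$, while $Bu(t)=0$ throughout the interval.
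\end{proof}

Finally, randomization cannot reduce the dwell time below order $\log p$. Small inputs do not reveal which actuator works, and large ones leave a residue that outlasts the next switch.

\begin{proposition}[Randomized controllers]\label{prop:rand}
Fix $\varepsilon\in(0,1]$ and let $\tau=\lfloor\frac17\log_2p\rfloor$. For all large $p$, there is a library of size $p$ such that, for every randomized controller:
\begin{enumerate}
\item some constant plant in $\bigcup_i\calM_i(0)$ and some disturbance with $\bar w=1$ give $|x(\tau)|\ge p^{1/7}/2$ from $x(0)=0$, with probability at least $3/4$;
\item some initial state and some plant satisfying Assumption~\ref{ass:plant} with tolerance $\varepsilon$, $\bar w=0$, and $N_0=1$ give $|x(l\tau)|\to\infty$ almost surely as $l\to\infty$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $m=\lfloor p/2\rfloor$. The state consists of two \emph{banks}. Each has scalar coordinates $s,\xi_1,\dots,\xi_\tau$ and vector coordinates $c_1,\dots,c_\tau\in\R^m$. A mode specifies an active bank and an index $i\le m$, with one mode repeated if $p$ is odd. The nominal plant maps the other bank to zero and updates the active one by
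\begin{gather*}
s^+=4(s-u_i),\qquad\xi_1^+=0,\qquad c_1^+=u,\\
\xi_{l+1}^+=\xi_l/2,\qquad c_{l+1}^+=c_l/2 .
\end{gather*}
Its norm is at most $6$. The gain is $u=se_i$, and $F$ is the resulting closed loop, for which $\|F^t\|\le2^{1-t}$.

Set $\beta_0:=\varepsilon/(4\sqrt\tau)$ and $\beta_t:=\varepsilon2^{-t}\beta_0$ for $1\le t<\tau$. Suppose that the active bank starts at zero and that $i$ is uniformly random. Suppose also that independent terms, uniform on $[\beta_t,2\beta_t]$, are added to $s^+$ at the times $t<\tau$. We claim that
\begin{equation}\label{eq:claim}
\Pr\big(|x(\tau)|\ge2^\tau\big)\ge3/4 .
\end{equation}
An input with $|u(t)|>4^\tau$ gives $|c_{\tau-t}(\tau)|\ge2^\tau$. It therefore suffices to treat the controller that replaces such inputs by zero. Compare the law of $(s(1),\dots,s(\tau))$ with the reference law in which the term $-4u_i$ is deleted. At step $t$, the conditional laws differ by at most $4|u_i(t)|/\beta_t$ in total variation. Under the reference law, $u(t)$ is independent of $i$, so $\E|u_i(t)|\le4^\tau/\sqrt m$. The total variation distance, averaged over $i$, is thus at most
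\[
16\,\tau^{3/2}8^\tau/(\varepsilon^2\sqrt m).
\]
This tends to zero, since $8^\tau\le p^{3/7}$. Under the reference law, $s(\tau)\ge4^{\tau-1}\beta_0\ge2^\tau$ for large $p$. This proves~\eqref{eq:claim}. Using the added terms as the disturbance and averaging gives~(i).

For (ii), start from a nonzero state supported in one bank. At each multiple of $\tau$, activate the bank that is zero and draw a new index $i$. Shift time to $0$, rescale so that $|x(0)|=1$, and draw $a_0,\dots,a_{\tau-1}$ independently and uniformly from $[\beta_0,2\beta_0]$. Perturb the nominal state matrix by adding
\[
a_0\,x(0)^\top x+\sum_{l=1}^{\tau-1}a_l\xi_l\ \text{ to }s^+,\qquad
\frac\varepsilon2\,x(0)^\top x\ \text{ to }\xi_1^+ .
\]
This perturbation has norm at most $2\beta_0\sqrt\tau+\varepsilon/2=\varepsilon$, so the plant is admissible.

The inactive bank vanishes after one step. Hence, for $1\le t\le\tau$, we have $\xi_t(t)=\varepsilon2^{-t}$ and $\xi_l(t)=0$ for $l\ne t$. The terms added to $s^+$ are then those assumed in~\eqref{eq:claim}, and the other coordinates carry no information about $i$. So each interval multiplies $|x|$ by at least $2^\tau$ with conditional probability at least $3/4$. It always multiplies $|x|$ by at least $\varepsilon2^{-\tau}\ge4^{-\tau}$. The strong law for bounded martingale differences gives $\liminf_l\frac1l\log_2|x(l\tau)|\ge\tau/4$ almost surely.
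\end{proof}

The dwell-time bounds in Propositions~\ref{prop:det} and~\ref{prop:rand} use the freedom to choose new matrices on each visit to a mode, which Theorem~\ref{thm:main} permits. The bounds on overshoot and disturbance gain hold for a single fixed plant.

\section{Conclusions}\label{sec:conclusions}

Under known norm and decay bounds, data that are informative for stabilizing each of $p$ modes suffice to stabilize the switched system, with high probability, under a hidden switching signal with average dwell time $O(\log p\log\log p)$. The bound is independent of the dimension, and it is attained without detecting the mode. Our constants grow rapidly with $M$ and as $\lambda\to1$, so the result describes how the problem scales and does not provide a practical tuning. We do not know whether the factor $\log\log p$ is necessary, or whether the logarithmic lower bound on the dwell time persists for exact data. Prior data that are informative but too noisy to determine the closed loop within $\varepsilon_*$ also remain to be treated.

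\end{document}
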